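\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Hset}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\h}{\widehat}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\dis}{\mathrm{disc}}
\newcommand{\DIS}{\mathrm{DISC}}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Minimax Rate of Adaptation under Generalized Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized discrepancy minimization algorithm (GDM) of Cortes, Mohri
and Mu\~noz Medina is known to return a hypothesis within
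$O(\sqrt{\Delta})$ of the one trained on the target labels, where $\Delta$
is the generalized discrepancy. We determine how far this guarantee can be
improved by any algorithm, for every $L_p$ loss. For $p<2$ the square root
is optimal. For $p>2$ not an even integer, the optimal order is
$\Delta^{1-1/(2p-2)}$, and for even $p$ it is $\Delta$. Our upper and lower
bounds match jointly in $\Delta$, the regularization parameter and the
misspecification error, up to constants depending only on $p$. GDM attains
this rate, and so does its sampling-based approximation with any number of
samples. For $p>2$ not an even integer, we also show that reweighting the
source sample with fixed non-negative weights is polynomially worse, even
if the weights are chosen with knowledge of the target labels.
\end{abstract}

\section{Introduction}

In \emph{domain adaptation}, a learner has labels from a source domain and
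must predict on a target domain from which it has seen only unlabeled
points. A natural benchmark is the \emph{ideal hypothesis}, the one the
learner would have trained had those points been labeled. This paper asks
how closely the ideal hypothesis of a kernel-based regularization algorithm
can be recovered.

Upper bounds for this question are based on the \emph{discrepancy} between
the two samples. Mansour, Mohri and Rostamizadeh \cite{MMR} and Cortes and
Mohri \cite{CM} bounded the error in terms of the square root of the
discrepancy. Their discrepancy minimization algorithm (DM) reweights the
source sample to make that bound small. Cortes, Mohri and Mu\~noz Medina
\cite{CMM} then let the weights depend on the hypothesis. Their algorithm,
GDM, satisfies a square-root bound in a finer quantity, the
\emph{generalized discrepancy}. Localized discrepancies were later studied
for classification by Zhang et al.\ \cite{ZLWJ}.

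The lower bounds known to us address other questions. Ben-David and Urner
\cite{BU} bound the sample size needed for adaptation in classification.
Awasthi, Cortes and Mohri \cite{ACM} show that a discrepancy term is needed
in uniform bounds on the target loss. Minimax rates under covariate shift
\cite{KM,MPW} are expressed in terms of sample sizes, under assumptions
such as a bounded likelihood ratio.

The analysis of \cite{CMM} therefore leaves two questions. The first is
whether its guarantee is the best possible. The second is whether GDM has a
better worst-case rate than fixed reweighting, which a comparison of two
upper bounds cannot decide.

We answer both for the $L_p$ losses. Our main result, Theorem~\ref{th:main},
gives the minimax rate over all algorithms and shows that GDM attains it.
For a fixed regularization parameter, the optimal exponent of the
generalized discrepancy is
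\begin{equation}
\label{eq:alpha}
\alpha_p=\begin{cases}
1/2 & \text{if } 1\le p<2,\\
1 & \text{if $p$ is an even integer},\\
1-\frac{1}{2p-2} & \text{otherwise.}
\end{cases}
\end{equation}
The same exponent is optimal for the standard and local discrepancies. In
the third case, fixed reweighting cannot achieve an exponent larger than
$1-1/p<\alpha_p$. For $p=3$, for example, the previous guarantee has
exponent $1/2$, fixed reweighting has exponent at most $2/3$, and GDM has
exponent $3/4$, which no algorithm can improve. The gain comes from the
convexity of the set of surrogate labeling functions, a condition used in
\cite{CMM} to make the optimization problem convex.

After fixing the scenario (Section~\ref{sec:scenario}), we review the
algorithms and state the main result (Section~\ref{sec:algorithms}).
Section~\ref{sec:guarantees} proves the upper bounds.
Section~\ref{sec:lower} proves the lower bounds, first for arbitrary
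algorithms and then for fixed reweighting. Four lemmas on the function
$|t|^p$ are proved in the appendix.

\section{Learning scenario}
\label{sec:scenario}

We use the scenario of \cite{CMM}. The learner receives source points
$x_1,\dots,x_m$ labeled by a function $f_Q$, and unlabeled target points
$x'_1,\dots,x'_n$ whose labeling function is $f_P$. The empirical
distributions are $\h Q$ and $\h P$. As in the guarantees of \cite{CMM},
the samples are arbitrary and all quantities are empirical.

Fix $p\ge1$ and let $\ph(t)=|t|^p$. For a finitely supported weight
function $\qq$, write $\cL_\qq(h,f)=\sum_x\qq(x)\ph(h(x)-f(x))$. Let $\Hset$
be the reproducing kernel Hilbert space of a kernel $K$, with norm
$\|\cdot\|$. We assume that $K(x,x)\le1$ and that the hypothesis set $H$ is
the unit ball of $\Hset$. Other bounded kernels and radii reduce to this
case by rescaling. In particular, $|h(x)|\le\|h\|$. For a regularization
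parameter $0<\lambda\le1$ and a labeling function $f$, let
\[
h_f=\argmin_{h\in\Hset}\ \lambda\|h\|^2+\cL_{\h P}(h,f).
\]
The ideal hypothesis is $h^*=h_{f_P}$, and the \emph{error} of a hypothesis
$h$ is $\|h-h^*\|$. This is the quantity from which the pointwise loss
guarantees of \cite{MMR,CM,CMM} are derived.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants
depending only on $p$. We say that $p$ is \emph{even} if it is an even
integer.

\section{Algorithms and main result}
\label{sec:algorithms}

\subsection{Previous work}

Let $H''\subseteq H$ be a non-empty closed convex set of surrogate labeling
functions. The \emph{local discrepancy} between $\h P$ and a distribution
$\qq$ on the source points is
\[
\dis_{H''}(\h P,\qq)=\max_{h\in H,\,f\in H''}
|\cL_{\h P}(h,f)-\cL_\qq(h,f)|.
\]
It is at most the discrepancy $\dis(\h P,\qq)=\dis_H(\h P,\qq)$. A
\emph{fixed reweighting} algorithm selects weights $\qq$ on the source
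points and minimizes
\begin{equation}
\label{eq:fixed}
\lambda\|h\|^2+\cL_\qq(h,f_Q).
\end{equation}
DM uses a distribution $\qq_{\min}$ minimizing $\dis(\h P,\qq)$. GDM uses
weights that vary with $h$. By \cite[Section 3.3]{CMM}, its output minimizes
\begin{equation}
\label{eq:gdm}
\lambda\|h\|^2+\frac12\max_{f\in H''}\cL_{\h P}(h,f)
+\frac12\min_{f\in H''}\cL_{\h P}(h,f)
\end{equation}
over $\Hset$. \emph{Sampled GDM} \cite[Section 5.2]{CMM} restricts the
maximum to finitely many points of $H''$ and the minimum to their convex
hull.

The generalized discrepancy achieved by GDM is the largest deviation of the
loss term of \eqref{eq:gdm} from $\cL_{\h P}(h,f)$, over $h\in H$ and
$f\in H''$. It equals
\[
\DIS=\frac12\max_{h\in H}\ \max_{f,f'\in H''}
|\cL_{\h P}(h,f)-\cL_{\h P}(h,f')|.
\]
Misspecification is measured by
\begin{align*}
d_\infty&=\min_{f\in H''}\max_j|f(x'_j)-f_P(x'_j)|,\\
\eta_H&=\min_{f\in H}\Big(\max_j|f(x'_j)-f_P(x'_j)|
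+\max_i|f(x_i)-f_Q(x_i)|\Big).
\end{align*}
With $\mu$ a Lipschitz constant of the loss, \cite[Section 4.1]{CMM} bounds
the error of GDM by
\begin{equation}
\label{eq:old}
\sqrt{\frac{\mu\,d_\infty+\DIS}{\lambda}}
\qquad\text{and}\qquad
\sqrt{\frac{\mu\,\eta_H+\dis_{H''}(\h P,\qq)}{\lambda}}.
\end{equation}
The first bound is for any $H''$. The second is for the set
\begin{equation}
\label{eq:ball}
H''=\{f\in H:\cL_\qq(f,f_Q)\le r^p\},
\end{equation}
with a radius $r\le\eta_H$ such that $H''$ contains a minimizer in the
definition of $\eta_H$.

\subsection{Main result}

For $0<\Delta\le\lambda$, define
\begin{equation}
\label{eq:rate}
R_p(\Delta,\lambda)=\frac{\Delta}{\lambda\theta},\qquad
\theta=\begin{cases}
(\Delta/\lambda)^{1/2} & \text{if } 1\le p<2,\\
1 & \text{if $p$ is even},\\
\max\big\{(\Delta/\lambda)^{1/p},\ \Delta^{1/(2p-2)}\big\} & \text{otherwise.}
\end{cases}
\end{equation}
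Note that $0<\theta\le1$. In the third case,
\[
R_p(\Delta,\lambda)=\min\Big\{(\Delta/\lambda)^{1-\frac1p},\
\Delta^{1-\frac1{2p-2}}/\lambda\Big\}.
\]
An \emph{instance} consists of a kernel, the two samples, the two labeling
functions and the set $H''$. An algorithm may be randomized and may use all
of the instance except $f_P$.

\begin{theorem}
\label{th:main}
Let $p\ge1$, $0<\Delta\le\lambda\le1$ and $0\le d\le\lambda^{1/p}$. Over the
instances with $\DIS\le\Delta$ and $d_\infty\le d$, the minimax expected
error is
\[
\asymp\ R_p(\Delta,\lambda)+\Big(\frac{d^p}{\lambda}\Big)^{1/\max\{p,2\}}.
\]
The upper bound is attained by GDM, and by sampled GDM with any non-empty
finite set of points of $H''$. The lower bound holds for the linear kernel
in dimension at most three, with sample sizes depending only on $p$.
\end{theorem}

Thus, the first bound in \eqref{eq:old} has the optimal order for $p=1$. Its
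misspecification term can be improved for every $p>1$, and its discrepancy
term exactly when $p\ge2$. For $p=2$, a linear rate can also be read from
the closed form of ridge regression, and we claim no novelty for it.
Theorem~\ref{th:main} follows from Proposition~\ref{prop:mixture} and
Theorems~\ref{th:upper} and~\ref{th:lower}.

\subsection{Main idea}

Let $p>2$. For $f,f'\in H''$, the function
$h\mapsto\cL_{\h P}(h,f')-\cL_{\h P}(h,f)$ is bounded by $2\Delta$ on $H$,
and the error is governed by its gradient. The classical way to bound the
derivative of a small function is to interpolate with a bound on a higher
derivative, as in the Landau--Kolmogorov inequalities.

The additional fact here is that the higher derivative is itself small.
Since $H''$ contains the midpoint of $f$ and $f'$, a second difference of
the loss in the direction $f-f'$ is at most $4\Delta$. That second
difference is a sum of non-negative terms, so it forces $f-f'$ to be of
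order $\sqrt\Delta$ in a weighted $L_2$ norm. A finite-difference formula
with step $\theta$ then bounds the gradient by
$\Delta/\theta+\theta^{p-2}\sqrt\Delta$, which gives the exponent
$1-1/(2p-2)$. To obtain the right dependence on $\lambda$, we design the
formula so that its error is small wherever the loss has little curvature.

\subsection{Formulation as a mixture}

Call $\h h$ a \emph{mixture solution} if it minimizes
\begin{equation}
\label{eq:mixture}
\lambda\|h\|^2+\sum_i\pi_i\,\cL_{\h P}(h,f_i)
\end{equation}
for finitely many $f_i\in H''$ and a probability vector $\pi$. This is the
only property of GDM that we use.

\begin{proposition}
\label{prop:mixture}
The outputs of GDM and of sampled GDM are mixture solutions.
\end{proposition}

\begin{proof}
Let $\h h$ be the output, and let $f_0$ attain the inner minimum at $\h h$.
Replacing that minimum by $\cL_{\h P}(h,f_0)$ does not decrease the
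objective and preserves its value at $\h h$. Hence $\h h$ also minimizes
the new objective.

The losses depend on $h$ and $f$ only through their $n$ values on the target
points, and the values of $f$ range over a compact subset of $\Rset^n$. For
finite convex functions on $\Rset^n$ depending continuously on a compact
index, the subdifferential of the maximum is the convex hull of the
subdifferentials of the maximizing functions \cite[Section D.4.4]{HL}.
Therefore $0$ is a subgradient at $\h h$ of a function of the form
\eqref{eq:mixture}.
\end{proof}

With a single sampled point $f$, the output is $h_f$. This is a form of
pseudo-labeling, whose statistical rates under covariate shift are studied
in \cite{Wang,WW}.

\section{Learning guarantees}
\label{sec:guarantees}

Throughout this section, $f\in H$ and $\h h$ minimizes \eqref{eq:mixture}.
We write
\[
U=h_f-f,\qquad V=f-f_i,\qquad D=\h h-h_f.
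\]
Under the expectation $\E$, these functions are evaluated at $x\sim\h P$,
with $i\sim\pi$ independent of $x$. Strong convexity of the objective
defining $h_f$, applied at the point $f$, gives
\begin{equation}
\label{eq:room}
\|h_f\|^2+\|U\|^2+\lambda^{-1}\E|U|^p\le\|f\|^2\le1.
\end{equation}
Subtracting the optimality conditions of $\h h$ and $h_f$, and taking the
inner product with $D$, gives
\begin{equation}
\label{eq:opt}
2\lambda\|D\|^2+\E\big[(\ph'(U+V+D)-\ph'(U))D\big]=0.
\end{equation}
For $p=1$, $\ph'$ denotes the subgradients appearing in those conditions.

\subsection{Perturbation of the labels}

\begin{lemma}
\label{lem:label}
Let the $f_i$ be arbitrary functions with $\E|V|^p\le\sigma^p$. Then,
\[
\|D\|\lesssim(\sigma^p/\lambda)^{1/2}+(\sigma^p/\lambda)^{1/\max\{p,2\}}.
\]
\end{lemma}

\begin{proof}
Where $|D|>|V|$, the number $V+D$ has the sign of $D$, so the integrand in
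\eqref{eq:opt} is non-negative. Where $|D|\le|V|$, Lemma~\ref{lem:elem}
bounds its absolute value by $O(|V|^p)$ if $p\le2$, and by
$O((|U|+|V|)^{p-2}V^2)$ if $p\ge2$. In the first case,
$\lambda\|D\|^2\lesssim\sigma^p$. In the second, H\"older's inequality and
\eqref{eq:room} give
$\lambda\|D\|^2\lesssim\lambda^{1-2/p}\sigma^2+\sigma^p$.
\end{proof}

\subsection{Bound in terms of the generalized discrepancy}

\begin{theorem}
\label{th:upper}
Let $0<\Delta\le\lambda$ and $0\le d\le\lambda^{1/p}$. If $\DIS\le\Delta$
and $d_\infty\le d$, then every mixture solution satisfies
\[
\|\h h-h^*\|\lesssim R_p(\Delta,\lambda)+(d^p/\lambda)^{1/\max\{p,2\}}.
\]
\end{theorem}

\begin{proof}
Let $f\in H''$ attain $d_\infty$. Lemma~\ref{lem:label}, applied with the
single function $f_1=f_P$, bounds $\|h^*-h_f\|$ by a constant times the
second term. It remains to show $\|D\|\lesssim R_p(\Delta,\lambda)$. We may
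assume $D\ne0$. Let
\[
\Psi(h)=\sum_i\pi_i\cL_{\h P}(h,f_i)-\cL_{\h P}(h,f),
\qquad\text{so that } |\Psi|\le2\Delta\text{ on }H.
\]
In particular, $\E|V|^p=\Psi(f)\le2\Delta$, and Lemma~\ref{lem:label}
settles the case $p<2$.

For $p\ge2$, equation \eqref{eq:opt} can be written as
\begin{equation}
\label{eq:opt2}
2\lambda\|D\|^2+\E\big[(\ph'(U+V+D)-\ph'(U+V))D\big]
=-\langle\nabla\Psi(h_f),D\rangle,
\end{equation}
where the expectation is non-negative. Suppose $p$ is even. Then $\Psi$ is a
polynomial of degree at most $p$ on every line, and all norms on such
univariate polynomials are equivalent. Using lines through the origin, we
get $|\Psi|\lesssim\Delta$ on $2H$. Using lines through $h_f$, we then get
$\|\nabla\Psi(h_f)\|\lesssim\Delta$. Hence $\|D\|\lesssim\Delta/\lambda$.

Now let $p>2$ not be even, and let $\theta$ be as in \eqref{eq:rate}.

\medskip\noindent\emph{Step 1: convexity of $H''$.} We claim that
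\begin{equation}
\label{eq:second}
\E\big[V^2(|V|+|g|)^{p-2}\big]\lesssim\Delta\qquad\text{for all }g\in H.
\end{equation}
The midpoint $\bar f_i=(f+f_i)/2$ lies in $H''$. Thus, for $h\in H$,
\begin{equation}
\label{eq:diff}
\cL_{\h P}(h,f)+\cL_{\h P}(h,f_i)-2\cL_{\h P}(h,\bar f_i)\le4\Delta.
\end{equation}
By Lemma~\ref{lem:elem}, this implies
$\E[V^2(|V|+|h-\bar f_i|)^{p-2}]\lesssim\Delta$. Add these inequalities for
$h=g$ and $h=-g$, and use the pointwise bound
$|g|\le\max\{|g-\bar f_i|,|g+\bar f_i|\}$.

\medskip\noindent\emph{Step 2: reduction to a line.} Define
\[
Y=|U+V|+|D|,\qquad
\rho^2=\|D\|^2+\lambda^{-1}\E[Y^{p-2}D^2],\qquad W=\pm D/\rho,
\]
with the sign chosen so that $\langle h_f,W\rangle\le0$. Then $W\in H$ and
$\E[Y^{p-2}W^2]\le\lambda$. Let $\psi(t)=\Psi(h_f+t\theta W)$. By
Lemma~\ref{lem:elem}, the left-hand side of \eqref{eq:opt2} is
$\gtrsim\lambda\rho^2$. Therefore,
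\begin{equation}
\label{eq:line}
\|D\|\le\rho\lesssim\frac{|\psi'(0)|}{\lambda\theta}.
\end{equation}
We will use the representations
\begin{equation}
\label{eq:rep}
\psi(t)=\int_0^1\E\big[V\ph'(U+sV+t\theta W)\big]ds,\qquad
\psi'(0)=\int_0^1\E\big[V\ph''(U+sV)\,\theta W\big]ds.
\end{equation}

\medskip\noindent\emph{Step 3: estimating the derivative.} Let $Z=|W|$ if
$\|U\|\ge\theta$, and $Z=|W|+|U|/\theta$ otherwise. In the latter case,
$U/\theta\in H$. In both cases, $Z\le2$ and, by \eqref{eq:second},
$\E[V^2Z^{p-2}]\lesssim\Delta$. We claim that
\begin{equation}
\label{eq:J}
|\psi'(0)|\lesssim\Delta+\E J,\qquad\text{where }
J=|V|\,\theta|W|\,\min\{|U|+|V|,\ \theta Z\}^{p-2}.
\end{equation}
Suppose $\|U\|\ge\theta$. Apply Lemma~\ref{lem:rule} in \eqref{eq:rep}, with
$a=U+sV$ and $b=\theta W$. This gives
\begin{equation}
\label{eq:quad}
\Big|\psi'(0)-\sum_jc_j\psi(t_j)\Big|\lesssim\E J.
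\end{equation}
For $t\in[0,1]$, the choice of sign and \eqref{eq:room} give
$\|h_f+t\theta W\|^2\le\|h_f\|^2+\theta^2\le1$. Hence
$|\psi(t_j)|\le2\Delta$, and \eqref{eq:J} follows.

Suppose $\|U\|<\theta$. By \eqref{eq:rep},
$|\psi'(0)|\lesssim\E[|V|\,\theta|W|(|U|+|V|)^{p-2}]$. Where
$|V|\le\theta|W|$, we have $|U|+|V|\le\theta Z$, so the integrand equals
$J$. Elsewhere it is at most $V^2(|U|+|V|)^{p-2}$, whose expectation is
$O(\Delta)$ by \eqref{eq:second} with $g=U$. This proves \eqref{eq:J}.

\medskip\noindent\emph{Step 4: bounding the remainder.} Let $\Omega$ be the
event $|V|<\theta^{p-1}|W|$. We always have
$J\le|V|\,\theta^{p-1}|W|Z^{p-2}$. Outside $\Omega$, this gives
$J\le V^2Z^{p-2}$, which contributes $O(\Delta)$ to $\E J$. On $\Omega$, it
gives $J\lesssim\theta^{2p-2}$. Thus $\E J\lesssim\Delta$ if
$\theta=\Delta^{1/(2p-2)}$.

Otherwise, $\theta^p=\Delta/\lambda$ and $R_p(\Delta,\lambda)=\theta^{p-1}$.
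If $\rho\le\theta^{p-1}$, there is nothing to prove. If
$\rho>\theta^{p-1}$, then on $\Omega$ we have $|V|\le|D|$, and so
$|U|+|V|\le2Y$. Bound the minimum in $J$ by the geometric mean of $2Y$ and
$\theta Z$. The Cauchy--Schwarz inequality gives
\[
\E[J1_\Omega]\lesssim
\theta^{p/2}\sqrt{\E[V^2Z^{p-2}]\,\E[Y^{p-2}W^2]}
\lesssim\theta^{p/2}\sqrt{\Delta\lambda}=\Delta.
\]
In both cases $|\psi'(0)|\lesssim\Delta$, and \eqref{eq:line} concludes the
proof.
\end{proof}

\subsection{Bound in terms of the local discrepancy}

The same argument improves the second bound in \eqref{eq:old}. Recall the
exponent $\alpha_p$ from \eqref{eq:alpha}.

\begin{theorem}
\label{th:local}
Let $\eta_H\le\eta\le1$. Let $H''$ be given by \eqref{eq:ball} for a
distribution $\qq$ and a radius $r\le\eta$, and assume that it contains a
minimizer $f$ in the definition of $\eta_H$. If
$\dis_{H''}(\h P,\qq)\le\delta$ with $0<\delta\le1$, then every mixture
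solution satisfies
\[
\|\h h-h^*\|\lesssim\frac{\delta^{\alpha_p}+\eta^{\min\{1,p/2\}}}{\lambda}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:label},
$\|h^*-h_f\|\lesssim\eta^{\min\{1,p/2\}}/\lambda$, so it suffices to bound
$\|D\|$. Define $\E_\qq$, $\Psi_\qq$ and $\psi_\qq$ as before, with the same
functions $U,V,W$ but with $x\sim\qq$. Then $\E_\qq|V|^p\le(2\eta)^p$ and
$|\Psi-\Psi_\qq|\le2\delta$ on $H$. Evaluating at $f$ gives
$\E|V|^p\le2\delta+(2\eta)^p$, so Lemma~\ref{lem:label} settles the case
$p<2$.

For $p\ge2$, $\ph'$ is Lipschitz on bounded sets, so
$\|\nabla\Psi_\qq(h_f)\|\lesssim\E_\qq|V|\le2\eta$. If $p$ is even, the
polynomial argument applied to $\Psi-\Psi_\qq$ yields
$\|\nabla\Psi(h_f)\|\lesssim\delta+\eta$, and \eqref{eq:opt2} gives the
result.

For the remaining $p$, set $\Delta=(\delta+\eta^2)/2$ and
$\theta=\Delta^{1/(2p-2)}\le1$, and repeat Steps 1--4. Only the first
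paragraph of Step 4 is needed. The assumption $\DIS\le\Delta$ was used in
two places.

The first is \eqref{eq:diff}. Its left-hand side is within $4\delta$ of the
same expression under $\qq$, which is $O(\eta^2)$ by Lemma~\ref{lem:elem}.
Thus \eqref{eq:second} still holds.

The second is the bound on $\sum_jc_j\psi(t_j)$ when $\|U\|\ge\theta$. Now
$|\psi(t_j)-\psi_\qq(t_j)|\le2\delta$, and \eqref{eq:quad} also holds under
$\qq$. Therefore,
\[
\Big|\sum_jc_j\psi(t_j)\Big|\lesssim\delta+|\psi'_\qq(0)|+\E_\qq J
\lesssim\delta+\theta\E_\qq|V|\lesssim\delta+\theta\eta.
\]
It follows that $|\psi'(0)|\lesssim\Delta+\theta\eta$, and \eqref{eq:line}
gives $\lambda\|D\|\lesssim\Delta^{\alpha_p}+\eta$. Finally,
$\Delta^{\alpha_p}\le\delta^{\alpha_p}+\eta$ because
$1/2\le\alpha_p\le1$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

All of our examples use the linear kernel on a Euclidean unit ball, so that
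hypotheses are vectors. They are based on matching moments, a technique
used by Lepski, Nemirovski and Spokoiny \cite{LNS} for the estimation of
$L_p$ norms. Even exponents are exceptional there too, as they are for
subspace sketches \cite{LWW}.

Below, $\e>0$ is a sufficiently small constant depending only on $p$, and
the constants in $O(\cdot)$ do not depend on it. We will use the following
consequence of the monotonicity of subgradients:
\begin{equation}
\label{eq:small}
2\lambda\|h_f\|\le\big\|\E_{x\sim\h P}[\ph'(f(x))\,x]\big\|.
\end{equation}

\subsection{Arbitrary algorithms}

\begin{theorem}
\label{th:lower}
Let $0<\Delta\le\lambda$ and $0<d\le\lambda^{1/p}$. For each of the
following statements, there are two instances that differ only in $f_P$,
with ideal hypotheses $h_+$ and $h_-$, for which it holds.
\begin{enumerate}
\item[(a)] $d_\infty=\eta_H=0$, $\DIS\le\dis(\h P,\h Q)\le\Delta$, and
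$\|h_+-h_-\|\gtrsim R_p(\Delta,\lambda)$.
\item[(b)] $d_\infty,\eta_H\le d$, $\DIS=\dis(\h P,\h Q)=0$, and
$\|h_+-h_-\|\gtrsim(d^p/\lambda)^{1/\max\{p,2\}}$.
\end{enumerate}
Every algorithm has expected error at least $\|h_+-h_-\|/2$ on one of the
two instances.
\end{theorem}

\begin{proof}
The last claim follows from the triangle inequality, since the algorithm
receives the same input in both instances.

For (a), we work in $\Rset^3$ with $f_Q=(\frac12,0,0)$ and
$f_P=f_\pm=(\frac12,0,\pm\frac12)$. The source points are the target points
with their third coordinate set to zero. Let
$H''=\{f\in H:\cL_{\h Q}(f,f_Q)=0\}$. It contains $f_\pm$, so
$d_\infty=\eta_H=0$. Since $\cL_{\h Q}(h,f)$ is the same for all $f\in H''$,
we have $\DIS\le\dis(\h P,\h Q)$. Moreover,
\[
\dis(\h P,\h Q)=\max_{\|u\|\le2}|\Phi(u)|,\qquad
\Phi(u)=\cL_{\h P}(u,0)-\cL_{\h Q}(u,0).
\]
Let $\theta$ be as in \eqref{eq:rate}. It remains to choose the target
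points.

\medskip\noindent\emph{Part (a) for $p\ge2$.} If $p$ is not even, then
$|t|^{p-2}$ is not a polynomial on $[-1,1]\setminus\{0\}$. By linear
algebra, there are $a_1,\dots,a_n\in[-1,1]\setminus\{0\}$ and
$s_1,\dots,s_n\in[-1,1]$, depending only on $p$, such that
\[
\sum_js_ja_j^i=0\quad(0\le i\le\lceil p\rceil),\qquad
\beta:=\frac1n\sum_js_j\ph''(a_j/2)\ne0.
\]
If $p$ is even, take $n=1$ and $a_1=s_1=1$, so that again $\beta\neq0$.
Define
\[
x'_j=\kappa\,(\theta a_j,\ 1,\ \e\theta^{p-1}s_j),\qquad
\kappa^p=\e\Delta\theta^{2-2p}.
\]
Since $\theta^{2p-2}\ge\Delta$ and $\theta^p\ge\Delta/\lambda$, we have
\begin{equation}
\label{eq:kappa}
\kappa^p\le\e,\qquad\kappa^p\theta^{p-2}\le\e\lambda.
\end{equation}
In particular, the points lie in the unit ball. For $\|u\|\le2$, Taylor's
formula gives
\[
\Phi(u)=\kappa^p\Big[\frac{\e\theta^{p-1}u_3}{n}
\sum_js_j\ph'(u_2+\theta u_1a_j)+O(\theta^{2p-2})\Big].
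\]
The sum is $O(\theta^{p-1})$, by Lemma~\ref{lem:cancel} if $p$ is not even,
and because $\theta=1$ if it is. Hence $\Phi(u)=O(\e\Delta)$, and the
discrepancy is at most $\Delta$.

The target labels are
$f_\pm(x'_j)=\frac{\kappa\theta}{2}(a_j\pm\e\theta^{p-2}s_j)$. By
\eqref{eq:small} and \eqref{eq:kappa},
$\|h_\pm\|=O(\kappa^p\theta^{p-1}/\lambda)=O(\e\theta)$. The residuals are
therefore
\[
(f_\pm-h_\pm)(x'_j)=\kappa\theta\,(a_j/2+O(\e)).
\]
The optimality conditions are
$2\lambda h_\pm=\frac1n\sum_j\ph'((f_\pm-h_\pm)(x'_j))\,x'_j$. Subtract their
second coordinates and apply the mean value theorem. With $g=h_+-h_-$, this
gives
\[
2\lambda g_2=\frac{\kappa}{n}\sum_j(\kappa\theta)^{p-2}
\big(\ph''(a_j/2)+O(\e)\big)\big(\kappa\e\theta^{p-1}s_j-g(x'_j)\big).
\]
Since $|g(x'_j)|\le\sqrt3\,\kappa\|g\|$, we obtain
\[
\e\kappa^p\theta^{2p-3}\,|\beta+O(\e)|
\le\big(2\lambda+O(\kappa^p\theta^{p-2})\big)\|g\|\le3\lambda\|g\|.
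\]
The left-hand side is at least $|\beta|\e^2\Delta/(2\theta)$. Thus
$\|g\|\gtrsim\Delta/(\lambda\theta)$.

\medskip\noindent\emph{Part (a) for $p<2$.} Here
$R_p(\Delta,\lambda)=\theta$. Take
\[
x'_1=\kappa(0,1,\theta),\qquad x'_2=\kappa(2\theta,1,-\theta),\qquad
\kappa^p=\e\Delta\theta^{-p}=\e\lambda\theta^{2-p}\le\e.
\]
For $\|u\|\le2$, Lemma~\ref{lem:elem} gives
\[
\Phi(u)=\frac{\kappa^p}{2}\int_0^{\theta u_3}
\big[\ph'(u_2+z)-\ph'(u_2+2\theta u_1-z)\big]dz
=O(\kappa^p\theta^p)=O(\e\Delta).
\]
By \eqref{eq:small}, $\|h_\pm\|=O(\e\theta)$. The two residuals are thus
$\kappa\theta(\pm\frac12+O(\e))$ and $\kappa\theta(1\mp\frac12+O(\e))$. They
are non-zero, and the optimality conditions give
\[
(h_\pm)_2=\frac{\e\theta}{4}
\Big[\ph'(\pm\tfrac12)+\ph'(1\mp\tfrac12)+O(\e)\Big].
\]
The two brackets differ by $(3-3^{p-1})\ph'(\frac12)+O(\e)$, whose leading
term is positive for $p<2$. Hence $\|h_+-h_-\|\gtrsim\theta$.

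\medskip\noindent\emph{Part (b).} We work in $\Rset$. Both samples consist
of one point $\kappa$, and $H''=\{f_Q\}$. Let
$\sigma=(d^p/\lambda)^{1/\max\{p,2\}}\le1$ and
$z(y)=\argmin_z z^2+|z-y|^p$. Note that $z(1)>0$.

For $p\le2$, take $\kappa=d/\sigma=d^{1-p/2}\lambda^{1/2}\le1$, $f_Q=0$, and
target label $\pm d$. Then $h_\pm=\pm\sigma z(1)$.

For $p>2$, take $\kappa=\lambda^{1/p}$, $f_Q(x)=x$, and target label
$\kappa+d$ or $\kappa$. Then $h_+=z(1+\sigma)$ and $h_-=z(1)$. For $y>0$, the
inverse of $y\mapsto z(y)$ is $z\mapsto z+(2z/p)^{1/(p-1)}$, which is
Lipschitz on $[z(1),z(2)]$. Hence $h_+-h_-\gtrsim\sigma$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The examples also have
small standard discrepancy and small $\eta_H$, and
$R_p(\delta,\lambda)\ge\delta^{\alpha_p}$. Thus both exponents in
Theorem~\ref{th:local} are optimal over all algorithms.

The lower bounds extend to pointwise loss guarantees when the output space
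is, say, $[-3,3]$. In all of the examples, $\|h_\pm\|\le2$. At
$x=(h_+-h_-)/\|h_+-h_-\|$ and $y=3$, the losses $|h_\pm(x)-y|^p$ therefore
differ by at least $\|h_+-h_-\|$. The loss of any predictor at $(x,y)$
differs from one of them by at least half that amount, whether or not the
predictor lies in $\Hset$.

\subsection{Fixed reweighting}

We now show that \eqref{eq:fixed} cannot attain the minimax rate. The weights
need not sum to one, so the result also covers any retuning of the
regularization parameter.

\begin{theorem}
\label{th:fixed}
Let $p>2$ not be even and let $0<\delta\le\lambda$. There are samples in
$\Rset^2$ with $\dis(\h P,\h Q)\le\delta$ such that
\begin{equation}
\label{eq:fixedlb}
\|h-h^*\|\gtrsim\min\Big\{(\delta/\lambda)^{1/2},\
\delta^{1-\frac1p}/\lambda\Big\}
\end{equation}
holds in each of the following senses.
\begin{enumerate}
\item[(a)] For some $f_P=f_Q\in H$, it holds for the minimizer $h$ of
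\eqref{eq:fixed} for all non-negative weights $\qq$.
\item[(b)] For all real weights $\qq$, there is $f_P=f_Q\in H$ such that it
holds for every stationary point $h$ of \eqref{eq:fixed}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\vartheta=\max\{(\delta/\lambda)^{1/2},\delta^{1/p}\}\le1$, so that the
right-hand side of \eqref{eq:fixedlb} is $\delta/(\lambda\vartheta)$. Take
$(a_j,\xi_j)_{j\le n}$ and $(b_l,\zeta_l)_{l\le m}$ from
Lemma~\ref{lem:measures}, and define
\[
x'_j=\kappa(n\xi_j)^{1/p}(\vartheta a_j,1),\qquad
x_l=\kappa(m\zeta_l)^{1/p}(\vartheta b_l,1),\qquad
\kappa^p=\e\delta\vartheta^{-p}\le\e.
\]
For $\|u\|\le2$, Lemma~\ref{lem:cancel} gives
\[
\cL_{\h P}(u,0)-\cL_{\h Q}(u,0)
=\kappa^p\Big[\sum_j\xi_j\ph(u_2+\vartheta u_1a_j)
-\sum_l\zeta_l\ph(u_2+\vartheta u_1b_l)\Big]=O(\e\delta).
\]
Thus the discrepancy is at most $\delta$. Set
\[
\omega=\frac{\kappa^p\vartheta^{p-1}}{2\lambda}
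=\frac{\e\delta}{2\lambda\vartheta}\le\e\vartheta,\qquad
A(t)=\sum_j\xi_j\ph'(a_j/2+t).
\]
Consider $f_P=f_Q=(\frac12,\vartheta t)$ with $|t|\le\frac12$. By
\eqref{eq:small}, $\|h^*\|=O(\omega)=O(\e\vartheta)$, and the optimality
condition for $h^*$ gives
\begin{equation}
\label{eq:hstar}
h^*_2=\omega\,(A(t)+O(\e)).
\end{equation}
Writing $w_l=m\zeta_l\qq(x_l)$, any stationary point $h$ of \eqref{eq:fixed}
satisfies
\begin{equation}
\label{eq:hq}
h_2=\omega\sum_lw_l\,\ph'\big(b_l(\tfrac12-h_1)+t-h_2/\vartheta\big).
\end{equation}

For (a), take $t=0$. Comparing the objective at $h$ and at $f_Q$ shows
$\|h\|\le\frac12$. If $h_2>0$, then every argument of $\ph'$ in
\eqref{eq:hq} is negative, since $b_l<0$. This contradicts \eqref{eq:hq},
so $h_2\le0$. On the other hand, $A(0)>0$, and \eqref{eq:hstar} gives
$h^*_2\ge\omega A(0)/2$.

For (b), note that $t\mapsto\ph'(c+t)$ fails to be infinitely differentiable
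exactly at $t=-c$. Some $a_j$ is positive, while the $b_l$ are distinct and
negative. Hence the $m+1$ functions
$\ph'(b_1/2+\cdot),\dots,\ph'(b_m/2+\cdot),A$ are linearly independent on
$[-\frac12,\frac12]$. Fix $m+1$ values of $t$ at which they form an
invertible matrix $M$, with one row for each $t$. This matrix depends only
on $p$.

Suppose that, for each of these $t$, some stationary point satisfies
$\|h-h^*\|\le\e\omega$. Then $\|h\|=O(\e\vartheta)$, and \eqref{eq:hstar} and
\eqref{eq:hq} give
\[
\sum_lw_l\big(\ph'(b_l/2+t)+O(\e)\big)=A(t)+O(\e),
\]
with constants independent of $\qq$. Thus $(w_1,\dots,w_m,-1)$ lies in the
kernel of a matrix whose entries are within $O(\e)$ of those of $M$. This is
impossible for small $\e$.
\end{proof}

\begin{corollary}
\label{cor:sep}
Let $p>2$ not be even and let $0<\delta\le\lambda$. Consider the problems
with $\eta_H=0$ and $\dis(\h P,\h Q)\le\delta$. GDM, run with the set
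\eqref{eq:ball} for $\qq=\qq_{\min}$ and $r=0$, has worst-case error
$\asymp R_p(\delta,\lambda)$, which is minimax optimal. Consider any fixed
reweighting algorithm whose weights are non-negative, or are a function of
the unlabeled points alone. Its worst-case error is larger by a factor
\[
\gtrsim(\lambda/\delta)^{\frac{p-2}{2p(p-1)}}.
\]
\end{corollary}

\begin{proof}
For this set, $d_\infty=0$, and $\cL_{\qq_{\min}}(h,f)$ is the same for all
$f\in H''$. Hence $\DIS\le\dis(\h P,\qq_{\min})\le\delta$. The first claim
follows from Theorems~\ref{th:upper} and~\ref{th:lower}(a). By
Theorem~\ref{th:fixed}, the ratio of the worst-case errors is at least a
constant times
\[
\frac{\max\{(\delta/\lambda)^{1/p},\delta^{1/(2p-2)}\}}
{\max\{(\delta/\lambda)^{1/2},\delta^{1/p}\}}
\ge\min\Big\{(\lambda/\delta)^{\frac{p-2}{2p}},\
\delta^{-\frac{p-2}{2p(p-1)}}\Big\}
\ge(\lambda/\delta)^{\frac{p-2}{2p(p-1)}}.\qedhere
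\]
\end{proof}

In particular, when $\lambda\le\delta^{1-2/p}$, no such reweighting improves
on the guarantee $\sqrt{\delta/\lambda}$ of DM \cite{CM}, whereas GDM
achieves $(\delta/\lambda)^{1-1/p}$.

\section{Conclusion}

We determined the minimax error of recovering the ideal hypothesis in terms
of the generalized discrepancy, for all $L_p$ losses. GDM attains it, and
for $p>2$ not even it has a strictly better rate than fixed reweighting. One
sampled surrogate already attains the same rate, so solving the GDM
optimization problem exactly can improve the worst-case error by at most a
constant factor.

Our lower bounds concern the distance to the ideal hypothesis and the
pointwise loss. They do not imply lower bounds on the excess expected target
loss. For the local discrepancy with $\eta_H>0$, we obtained the optimal
exponents, but the optimal joint dependence on $\lambda$ remains open.

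\begin{thebibliography}{99}
\small

\bibitem{ACM} P.~Awasthi, C.~Cortes and M.~Mohri. Best-effort adaptation.
arXiv:2305.05816, 2023.

\bibitem{BU} S.~Ben-David and R.~Urner. On the hardness of domain adaptation
and the utility of unlabeled target samples. In \emph{ALT}, 2012.

\bibitem{CM} C.~Cortes and M.~Mohri. Domain adaptation and sample bias
correction theory and algorithm for regression. \emph{Theoretical Computer
Science}, 519, 2014.

\bibitem{CMM} C.~Cortes, M.~Mohri and A.~Mu\~noz Medina. Adaptation algorithm
and theory based on generalized discrepancy. arXiv:1405.1503, 2014. Journal
version: Adaptation based on generalized discrepancy, \emph{JMLR}, 20, 2019.

\bibitem{HL} J.-B.~Hiriart-Urruty and C.~Lemar\'echal. \emph{Fundamentals of
Convex Analysis}. Springer, 2001.

\bibitem{KM} S.~Kpotufe and G.~Martinet. Marginal singularity, and the
benefits of labels in covariate-shift. arXiv:1803.01833, 2018.

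\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the
$L_r$ norm of a regression function. \emph{Probability Theory and Related
Fields}, 113, 1999.

\bibitem{LWW} Y.~Li, R.~Wang and D.~P.~Woodruff. Tight bounds for the
subspace sketch problem with applications. In \emph{SODA}, 2020.

\bibitem{MPW} C.~Ma, R.~Pathak and M.~J.~Wainwright. Optimally tackling
covariate shift in RKHS-based nonparametric regression. \emph{Annals of
Statistics}, 51, 2023.

\bibitem{MMR} Y.~Mansour, M.~Mohri and A.~Rostamizadeh. Domain adaptation:
learning bounds and algorithms. In \emph{COLT}, 2009.

\bibitem{Wang} K.~Wang. Pseudo-labeling for kernel ridge regression under
covariate shift. arXiv:2302.10160, 2023.

\bibitem{WW} N.~Weill and K.~Wang. Pseudo-labeling for unsupervised domain
adaptation with kernel GLMs. arXiv:2603.19422, 2026.

\bibitem{ZLWJ} Y.~Zhang, M.~Long, J.~Wang and M.~I.~Jordan. On localized
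discrepancy for domain adaptation. arXiv:2008.06242, 2020.

\end{thebibliography}

\appendix

\section{Properties of the $L_p$ loss}

\begin{lemma}
\label{lem:elem}
Let $a,b\in\Rset$. If $1\le p\le2$, then
$|\ph'(a+b)-\ph'(a)|\lesssim|b|^{p-1}$, where the right-hand side is read as
$1$ for $p=1$. If $p\ge2$, then
\[
(\ph'(a+b)-\ph'(a))\,b\ \asymp\ \ph(a+b)+\ph(a-b)-2\ph(a)\ \asymp\
(|a|+|b|)^{p-2}b^2.
\]
\end{lemma}

\begin{proof}
The first claim follows from the subadditivity of $t\mapsto t^{p-1}$ on
$[0,\infty)$ if $p>1$, and from $|\ph'|\le1$ if $p=1$. For $p\ge2$, the first
two expressions are $b^2$ times
\[
\int_0^1\ph''(a+tb)\,dt\qquad\text{and}\qquad
\int_{-1}^1(1-|t|)\,\ph''(a+tb)\,dt.
\]
Both integrals are homogeneous of degree $p-2$ in $(a,b)$. Both are
continuous and positive on the compact set $|a|+|b|=1$.
\end{proof}

\begin{lemma}
\label{lem:rule}
For $p>2$, there are finitely many $t_j\in(0,1]$ and $c_j\in\Rset$, depending
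only on $p$, such that for all $a,b\in\Rset$,
\[
\Big|\ph''(a)\,b-\sum_jc_j\ph'(a+t_jb)\Big|
\lesssim|b|\min\{|a|,|b|\}^{p-2}.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil p\rceil$. Let $\Gamma$ consist of $0,1,\dots,k$ and of the
numbers $p-1-i$ for integers $0\le i<p-2$. The latter all exceed $1$.
Distinct powers of $t$ are linearly independent on $(0,1]$, so we can choose
$t_j$ and $c_j$ with
\[
\sum_jc_jt_j=1,\qquad
\sum_jc_jt_j^\gamma=0\quad\text{for }\gamma\in\Gamma\setminus\{1\}.
\]
The claim for $b=0$ follows from $\sum_jc_j=0$. For $b\ne0$, the left-hand
side equals $|b|^{p-1}|e(a/b)|$, where
\[
e(a)=\ph''(a)-\sum_jc_j\ph'(a+t_j).
\]
It therefore suffices to show $|e(a)|\lesssim\min\{|a|,1\}^{p-2}$.

For $|a|\ge2$, expand $\ph'(a+t_j)$ in $t_j$ to order $k$. The polynomial
part cancels $\ph''(a)$, leaving $e(a)=O(|a|^{p-2-k})$. Since $e$ is
continuous, it is bounded.

Near $a=0$, the sum defining $e$ is smooth. Its $i$th derivative at $0$ is a
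multiple of $\sum_jc_jt_j^{p-1-i}$, which vanishes for $i<p-2$. The sum is
thus $O(|a|^{p-2})$, as is $\ph''(a)$.
\end{proof}

\section{Matching moments}

\begin{lemma}
\label{lem:cancel}
Let $p>2$. Let finitely many $a_j\in[-1,1]$ and $s_j\in\Rset$, depending only
on $p$, satisfy $\sum_js_ja_j^i=0$ for $0\le i\le\lceil p\rceil$. Then, for
all $a,b\in\Rset$,
\[
\Big|\sum_js_j\ph(a+ba_j)\Big|\lesssim|b|^p,\qquad
\Big|\sum_js_j\ph'(a+ba_j)\Big|\lesssim|b|^{p-1}.
\]
\end{lemma}

\begin{proof}
Both sums vanish for $b=0$. By homogeneity, we may otherwise assume $b=1$.
The sums are continuous in $a$. For $|a|\ge2$, expand in $a_j$ to order
$\lceil p\rceil$. The polynomial parts vanish and the remainders are
bounded.
\end{proof}

\begin{lemma}
\label{lem:measures}
Let $p>2$ not be even. There are finitely many distinct $a_j\in(-1,1)$,
distinct $b_l\in(-1,0)$, and weights $\xi_j,\zeta_l>0$, such that
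\[
\sum_j\xi_ja_j^i=\sum_l\zeta_lb_l^i\quad(0\le i\le\lceil p\rceil),
\qquad\sum_j\xi_j\ph'(a_j)>0.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil p\rceil$. Let $C\subseteq\Rset^{k+2}$ be the convex cone
generated by the vectors $(1,t,\dots,t^k,\ph'(t))$ for $t\in\Rset$ and
$-(1,t,\dots,t^k,0)$ for $t<0$. We show that $C=\Rset^{k+2}$.

Otherwise, a non-zero linear functional is non-negative on $C$. That is,
there are a polynomial $g$ and a number $\gamma$, not both zero, with
$g+\gamma\ph'\ge0$ on $\Rset$ and $g\le0$ on $(-\infty,0)$. For $t<0$, this
gives
\[
\gamma p|t|^{p-1}\le g(t)\le0.
\]
Hence $\gamma\le0$. Letting $t\to0$ and $t\to-\infty$ shows that every
monomial of $g$ has degree $p-1$. So either $g=0$, or $p$ is an odd integer
and $g(t)=-ct^{p-1}$ with $c>0$. In both cases, $g\le0$ and
$\gamma\ph'\le0$ on $(0,\infty)$. As their sum is non-negative, $g=0$ and
$\gamma=0$, a contradiction.

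Thus $(0,\dots,0,1)\in C$, which gives points and weights satisfying the two
displayed conditions of the lemma. Multiplying all points by a small positive
number preserves those conditions and places the points in $(-1,1)$.
\end{proof}

\end{document}
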